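# Raiffa's Hedge Characterizes Cursed Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an uncertainty averse player who accepts every bet whose sign is decided by an opponent's action, provided that this action is in fact a fair coin, independent of everything else on which the bet depends. We show that this axiom holds if and only if the player's preferences can be represented by cursed beliefs. We assume an atomless state space on whose events opponents may condition freely, finite payoff tables, and preferences that do not depend on how a bet is described. With one opponent and a single correct prior, the result characterizes the partial cursedness of Eyster and Rabin (2005). With several opponents, the admissible beliefs are mixtures indexed by set partitions. The classification of beliefs is stable under small violations of the axiom. For any nondegenerate band of priors, the cursed Knight-Nash criterion of Preker (2025) is the least uncertainty averse criterion that satisfies the axiom. Finally, for maxmin players with bounded cursedness and uncertainty, we find the largest probability of a costly zero-sum trade over all finite information structures and all endowments.

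**JEL Classification:** C72, D81, D82, D91

## 1 Introduction

Laboratory subjects trade where Milgrom and Stokey (1982) predict that they will not. A leading explanation is the $\chi$-cursed equilibrium of Eyster and Rabin (2005). A player puts weight $1-\chi$ on the true joint distribution of types and actions, and weight $\chi$ on the product of its marginals. This formula is hard to justify. Of all the ways to misunderstand an opponent, why should a player choose this one, with the same weight against every strategy? The question returns when Preker (2025) adds Knightian uncertainty, since the two ingredients can be combined in several ways.

An answer can be extracted from Preker's trading game. Your opponent privately draws a uniform number from $[0,1]$ and either offers to trade or refuses. You hold a bet that the number is below $\frac12$, and an offer reverses the sign of the bet. Suppose that the opponent makes an offer whenever the fifth decimal digit of the number is even. Would you pay to get rid of your position?

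Presumably not: the offer is a fair coin, independent of the event on which you bet. This is the hedge of Raiffa (1961). Preker observes that cursed players perceive such a hedge even when the offer is highly informative. We prove a converse. We only ask the player to accept the hedge when the action *really is* an independent fair coin. A Bayesian Nash player does so, and the requirement says nothing about informative actions. Nevertheless, it determines the form of the player's beliefs about all actions.

Our setting has an atomless state space, finite payoff tables, and opponents who may condition on any event. Preferences are monotone, continuous, uncertainty averse, and independent of how a bet is described. There are three main findings.

1. **The hedge is equivalent to cursedness** (Theorems 4.1 and 5.1). With one opponent, every admissible belief has the form
$$(1-\chi)\cdot(\text{truth})+\chi\cdot(\text{some prior})\otimes(\text{true action frequencies}),\qquad \chi\in[0,1].$$
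With several opponents, the only further possibility is to treat groups of them as independent. A belief that violates the axiom by $\varepsilon$ is within $C\varepsilon$ of this class on all product events, where $C$ depends only on the number of opponents.

2. **Under the axiom, Knightian uncertainty requires cursedness** (Corollary 5.2 and Theorem 5.3). The prior can be uncertain only in the cursed term. If the priors form a nondegenerate distribution band, however thin, then a maxmin player with a single degree of cursedness must be fully cursed and must use exactly Preker's criterion.

3. **The resulting trade obeys a sharp bound** (Theorem 5.5). Let two maxmin players, cursed to degree at most $\chi$, each pay a fee $\varphi\in(0,1)$ for a zero-sum trade with stakes at most one. They never trade if $\varphi\ge\chi$. Otherwise, without uncertainty, the largest probability of trade over all finite information structures is $(\chi-\varphi)/(\chi+\varphi)$. We compute how far uncertainty raises this number. If the true prior is among those considered, it can do so only when the status quo is uncertain.

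The direction of the second finding is easy to see. Suppose you know how often each action is taken, but fear that low numbers have probability $0.4$. Against an opponent who offers exactly at low numbers, you must then put probability at least $0.1$ on offers at high numbers, which never occur. The substance of the theorem is that this misplaced probability can be spread in only one way.

Section 2 discusses earlier work, and Section 3 introduces the concepts. Section 4 treats a single belief, Section 5 treats uncertainty and trade, and Section 6 concludes. The proofs are in Appendix A.

## 2 Literature

Eyster and Rabin (2005) give a learning story for full cursedness, but find partial cursedness difficult to support in this way. Jehiel and Koessler (2008) and Spiegler (2016) relate full cursedness to analogy classes and to causal models. Miettinen (2009) represents partial cursedness as an analogy-based equilibrium on an enlarged state space. Cohen and Li (2026) separate cursed response from equilibrium and interpret the partial version through a virtual game. These papers show how cursed beliefs can arise. We are not aware of an earlier result that excludes all other beliefs. Ellis and Piccione (2017) axiomatize the misperception of correlation in portfolio choice, without deriving the Eyster–Rabin formula.

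The closest paper is Preker (2025). It defines the cursed Knight-Nash equilibrium, shows in one game that uncertainty increases cursed trade, and explains this by Raiffa's argument. Our axiom is inspired by that explanation. Independent randomization under uncertainty aversion is studied by Klibanoff (2001). Our preferences are those of Gilboa and Schmeidler (1989) and, more generally, of Cerreia-Vioglio et al. (2011), whose quasiconcave duality we use to pass from beliefs to preferences.

On the mathematical side, Chen, Rubin, and Vitale (1997) show that an atomless probability is determined by its independent events. Our beliefs live on a product space and need not be concentrated on its diagonal, which leaves room for a whole family of solutions. Durante, Sarkoci, and Sempi (2009) and Bloch and Fritz (2026) characterize product measures through invariance. We impose no invariance under measure-preserving maps, and our solutions generally lack it. Decomposing a product space by coincidences of coordinates is a classical device; see Rota and Wallstrom (1997).

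For fully cursed players without uncertainty, our trade bound reduces to an elementary inequality about disagreeing posteriors, of the kind studied by Burdzy and Pitman (2020). We claim no novelty for that case. That uncertainty discourages trade from a safe position goes back to Dow and Werlang (1992).

## 3 Bets, Beliefs, and Hedges

Fix a player and their type, and let the opponents be $1,\dots,n$. The set $\Omega$ describes what the player does not know, including any randomization devices of the opponents. It carries an algebra $\mathcal A$ of events and the true probability $P$, conditional on the player's type. Unless stated otherwise, measures need only be finitely additive.

**Assumption 1.** For every event $E$ and every $t\in[0,1]$, there is an event $A\subseteq E$ with $P(A)=tP(E)$.

This holds on every atomless countably additive probability space, and it is maintained throughout.

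A decision is described by a payoff-relevant variable $x$, strategies $s_1,\dots,s_n$ of the opponents, and a utility table $u$. Here $x$ and the $s_j$ are measurable functions on $\Omega$ with finitely many values. We record these data as the *bet*
$$f(\omega_0,\dots,\omega_n)=u\big(x(\omega_0),s_1(\omega_1),\dots,s_n(\omega_n)\big).\tag{1}$$
The actual payoff in state $\omega$ is $f(\omega,\dots,\omega)$. The other values retain the rest of the table, which matters to a player who misjudges how states and actions are paired.

The space $\mathcal L$ of bets is spanned by the indicators of *rectangles* $E_0\times\dots\times E_n$ with $E_i\in\mathcal A$. We give it the supremum norm and identify sets with their indicators. A *type bet* is one that depends only on $\omega_0$.

**Definition 3.1.** A *valuation* is a monotone, continuous, quasiconcave map $V\colon\mathcal L\to\mathbb R$ with $V(c)=c$ for constants $c$. A *belief* is a linear valuation. A valuation is *maxmin* if $V(f)=\min_{\lambda\in M}\lambda(f)$ for a nonempty, convex, weak\* compact set $M$ of beliefs.

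Quasiconcavity is the usual form of uncertainty aversion. It is also a substantive assumption that $V$ depends only on $f$. Renaming actions or states, merging those with identical payoffs, or deleting unused ones does not change the value of a decision.

**Remark 3.2.** Since each $s_j$ may depend on any event, the model with $n\ge2$ concerns behavior across information structures on $\Omega$. A fixed type space is covered by treating all opponents as one, as Eyster and Rabin do. Take $n=1$, let $\Omega$ be the set of their type profiles, and let $\mathcal A$ consist of the finite unions of measurable products. Assumption 1 then holds if one opponent's type has an atomless conditional distribution. □

**Definition 3.3.** Let $j\ge1$, and let $\mathcal G$ be a finite partition of $\Omega$ into events. Let $y$ be a bet that does not depend on $\omega_j$ and depends on each other coordinate only through its cell in $\mathcal G$. If $P(B\cap D)=\frac12P(D)$ for all $D\in\mathcal G$, then
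$$h=y\cdot\big(2\cdot\mathbf 1_B(\omega_j)-1\big)$$
is a *hedge*. A valuation satisfies the *hedge axiom* if $V(c+h)\ge c$ for all constants $c$ and all hedges $h$.

The axiom refers to independence under the true distribution. It is therefore a consistency condition between preferences and actual play, like the requirement of correct frequencies in an equilibrium. It says that a player does not fear an action that is statistically a coin toss.

Let $\pi$ be a partition of $\{0,\dots,n\}$, and let $\pi_0$ be its block containing $0$. We call $\pi$ *severed* if $\pi_0=\{0\}$, and *linked* otherwise. For a bounded signed measure $\nu$, define a linear functional on $\mathcal L$ by
$$[\pi,\nu](E_0\times\dots\times E_n)=\nu\Big(\bigcap_{i\in\pi_0}E_i\Big)\prod_{\beta\in\pi\setminus\{\pi_0\}}P\Big(\bigcap_{i\in\beta}E_i\Big).\tag{2}$$

**Definition 3.4.** A belief is *cursed* if it has the form
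$$\lambda=\sum_\pi\alpha_\pi[\pi,Q_\pi],\tag{3}$$
where the $\alpha_\pi\ge0$ sum to one, the $Q_\pi$ are probabilities, and $Q_\pi=P$ whenever $\pi$ is linked. Its *degree of cursedness* is the total weight of the severed partitions. The set of cursed beliefs is denoted by $\Lambda$.

Such a player thinks that nature and the opponents are split at random into groups, and that each group acts on its own independent draw of the state.

**Example 3.5.** The partition with one block gives the Bayesian Nash belief, which has degree zero. With the prior $P$, the partition $\{\{0\},\{1,\dots,n\}\}$ gives the fully cursed belief, and the partition into singletons gives the independently cursed belief of Cohen and Li (2023). The partition $\{\{0,1\},\{2\}\}$ describes a player who understands opponent 1 but regards opponent 2 as noise. □

## 4 The Hedge Without Uncertainty

### 4.1 The Classification of Beliefs

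For a belief $\lambda$, define its *defect*
$$\delta(\lambda)=\sup\{|\lambda(h)|\colon h\text{ is a hedge},\ \|h\|\le1\}.$$
Every real multiple of a hedge is a hedge. Hence $\lambda$ satisfies the axiom exactly when its defect is zero.

**Theorem 4.1.** *Under Assumption 1, the following hold.*

1. *A belief satisfies the hedge axiom if and only if it is cursed. The measures $\alpha_\pi Q_\pi$ in (3) are unique.*
2. *There is a constant $C_n$, depending only on $n$, such that for every belief $\lambda$ there is a cursed belief $\lambda'$ with*
$$|\lambda(R)-\lambda'(R)|\le C_n\,\delta(\lambda)\quad\text{for all rectangles }R.$$

The second part shows that the conclusion survives when the axiom holds only approximately. One cursed belief then describes the player against all strategies at once, and the error does not grow with the complexity of the strategies or of the state space.

The idea of the proof is to cut $\Omega$ into cells. Hedges let us move a group of coordinates that share a cell to an unoccupied cell, up to terms in which the group splits. Induction over partitions then determines $\lambda$. The only group that cannot be moved is $\{0\}$, since it contains no opponent. This is why the prior is free precisely for severed partitions.

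### 4.2 How the Hedge Leads to Partial Cursedness

For $n=1$, write
$$w(f)=\int f(\omega,\omega)\,dP(\omega),\qquad \bar f(\omega_0)=\int f(\omega_0,\omega_1)\,dP(\omega_1).$$
Thus $w(f)$ is the true expected utility, and $\bar f$ is the payoff against the opponent's average strategy. There are two partitions, so the cursed beliefs are
$$\lambda_{\chi,Q}(f)=(1-\chi)\,w(f)+\chi\int\bar f\,dQ,\qquad\chi\in[0,1].\tag{4}$$

**Corollary 4.2.** *Let $n=1$. A belief satisfies the hedge axiom and agrees with $P$ on type bets if and only if it equals $\lambda_{\chi,P}$ for some $\chi\in[0,1]$.*

This is the criterion that defines $\chi$-cursed equilibrium. Correct action frequencies, the linear mixture, and the constancy of $\chi$ across strategies and payoff tables are all conclusions. So is the bound $\chi\le1$. The degree may still differ across players and types.

**Remark 4.3.** The degree can be elicited with one bet. Choose $E$ with $P(E)=\frac12$, and let the opponent's action announce whether $E$ occurred. Let $g$ pay one if the announcement is wrong, and zero otherwise. Then $w(g)=0$ and $\bar g\equiv\frac12$, so $\lambda_{\chi,Q}(g)=\chi/2$ for every $Q$. □

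## 5 The Hedge With Uncertainty

### 5.1 How Uncertainty Forces Players to Be Cursed

**Theorem 5.1.** *Let Assumption 1 hold, and let $V$ be a valuation.*

1. *$V$ satisfies the hedge axiom if and only if*
$$V(f)=\inf_{\lambda\in\Lambda}G\big(\lambda,\lambda(f)\big)\quad\text{for all }f\in\mathcal L,$$
*for some extended real-valued $G$ that is nondecreasing in its second argument.*
2. *A maxmin valuation satisfies the axiom if and only if $M\subseteq\Lambda$.*
3. *Suppose $V$ is maxmin and $V(h)\ge-\varepsilon\|h\|$ for all hedges. Then there is a maxmin valuation $V'$ with cursed beliefs such that $|V(f)-V'(f)|\le C_n\varepsilon\|u\|_1$ for every bet (1). Here $\|u\|_1$ is the sum of the absolute entries of the table.*

With one opponent, any such player therefore evaluates $f$ only through $w(f)$ and $\bar f$. The theorem also ties Ellsberg behavior to cursedness.

**Corollary 5.2.** *Let a maxmin valuation $V$ satisfy the hedge axiom, and let $\bar\chi$ be the supremum of the degrees of its beliefs. For every event with $P(E)>0$, the type bet $\mathbf 1_E$ satisfies*
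$$\bar\chi\ \ge\ 1-\frac{V(\mathbf 1_E)}{P(E)}.$$

In particular, an uncursed Knight-Nash player violates the axiom as soon as they consider a prior other than $P$. Such a player does not trust the opponent's action frequencies.

We now turn to the ambiguity sets of Preker (2025). Let $n=1$, let $\Omega=[0,1]$ with its Borel sets, and let $P$ have a continuous, strictly increasing distribution function $F^*$. Take continuous distribution functions $F_l\le F^*\le F_h$ on $[0,1]$. Let $\mathcal F$ be the band of all continuous distribution functions between them. The criterion that defines the cursed Knight-Nash equilibrium is
$$V^{\mathcal F}(f)=\inf_{F\in\mathcal F}\int\bar f\,dF.$$
It is maxmin and satisfies the axiom, because $\bar h=0$ for every hedge.

**Theorem 5.3.** *Suppose $F_l\ne F_h$. Let $V$ be a valuation that satisfies the hedge axiom and agrees with $V^{\mathcal F}$ on type bets.*

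1. *$V(f)\le V^{\mathcal F}(f)$ for every bet $f$.*
2. *If $V$ is maxmin and all its beliefs have the same degree, then this degree is one and $V=V^{\mathcal F}$.*

The first part characterizes Preker's criterion without mentioning cursedness. Among all ways of extending the band from type bets to strategic bets subject to the axiom, it is the least uncertainty averse. The equal-degree condition in the second part is observable: it says that $V(g)=-V(-g)$ for the bet $g$ of Remark 4.3.

The contrast with Corollary 4.2 is sharp. Without uncertainty, every degree is possible. With an arbitrarily thin band, the only possible common degree is one.

**Example 5.4.** A partially cursed player can still use the band within the cursed term, which gives the valuation $(1-\chi)w+\chi V^{\mathcal F}$. Their priors on types are then $(1-\chi)F^*+\chi\mathcal F$.

Consider Preker's game. Types are independent and uniform, they are exchanged if both players agree, and the holder of the higher number wins one unit. Let $F_l$ be strictly increasing and $\chi>0$. Suppose the opponent offers at types below $t\in(0,\frac12]$. By his Lemmas 4.2 and A.1, the advantage of offering at type $\theta$ is
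$$(1-\chi)\big(|\theta-t|-\theta\big)+\chi t\big(1-2F_l(\theta)\big).$$
This is continuous and strictly decreasing in $\theta$. So $t\in(0,\frac12]$ is a symmetric equilibrium cut-off exactly when $F_l(t)=(2\chi-1)/(2\chi)$. Preker studies partial cursedness only without uncertainty, where he obtains this equation with $F^*$ in place of $F_l$. □

### 5.2 How Much Trade Cursedness and Uncertainty Can Create

A *trading game* has two players and an atomless countably additive probability space $(\Omega,\mathcal A,P)$. Each player has a finite information partition. Its cells $\theta$ are the player's types and have positive probability. We write $P_\theta=P(\cdot\mid\theta)$.

Player $k$ has an endowment $e_k$. If both players offer to trade, player $k$ receives $v_k-\varphi$ in addition. The functions $e_k$ and $v_k$ are measurable and finite-valued, with $v_1=-v_2$ and $|v_k|\le1$. The fee is $\varphi\in(0,1)$. If the opponent offers on the event $B$, refusing and offering are the bets
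$$e_k(\omega_0)\qquad\text{and}\qquad e_k(\omega_0)+\big(v_k(\omega_0)-\varphi\big)\mathbf 1_B(\omega_1).$$
An *equilibrium* is a pure strategy profile in which every type chooses a bet of highest value.

Each type has a maxmin valuation that satisfies the hedge axiom with respect to $P_\theta$. By Theorem 5.1, its beliefs have the form (4), so two quantities remain to be bounded. Let $\chi\in(0,1]$, and let $\ell$ be a convex increasing bijection of $[0,1]$. We call the players *$(\chi,\ell)$-bounded* if every belief of every type $\theta$ equals some $\lambda_{\chi',Q}$ with
$$\chi'\le\chi\qquad\text{and}\qquad Q(E)\ge\ell\big(P_\theta(E)\big)\text{ for all }E.$$
If $\ell$ is the identity, there is no uncertainty about the prior.

**Theorem 5.5.** *Consider all equilibria of all trading games with fee $\varphi$ and $(\chi,\ell)$-bounded players.*

1. *If $\varphi\ge\chi$, trade has probability zero.*
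2. *If $\varphi<\chi$, the largest probability of trade is*
$$\frac{r}{1-r},\qquad\text{where}\quad r=\min\Big\{\frac12,\ \ell^{-1}\Big(\frac{\chi-\varphi}{2\chi}\Big)\Big\}.$$
3. *Restrict attention to games with constant endowments in which each type has some belief with $Q=P_\theta$. For $\varphi<\chi$, the largest probability of trade is then $(\chi-\varphi)/(\chi+\varphi)$, whatever $\ell$ is.*

Cursedness alone determines the fees at which trade is possible, while uncertainty can raise the volume at those fees. For instance, at $\varphi=\frac12$, fully cursed players with a known prior trade with probability at most $\frac13$. With $\ell(t)=t^2$, they can trade with probability one. In the extremal game, trade cancels an uncertain position that the players already hold, so they value it as insurance.

This delimits Preker's suggestion that uncertainty makes subjects look more than fully cursed. Uncertainty can indeed produce more trade than full cursedness allows under any finite information structure. As long as the true prior is considered, however, it cannot break that bound when refusing is safe.

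## 6 Conclusion

In the setting of Section 3, accepting Raiffa's hedge whenever it is statistically valid is equivalent to holding cursed beliefs. This yields the Eyster–Rabin formula, all its counterparts for several opponents, and the way in which Knightian uncertainty can enter them.

The richness of the domain matters. We make no claim about a fixed finite state space, or about uncertainty over events on which no opponent could condition. The result also characterizes the criterion by which players respond, and does not show that a learning process leads to it. It does reduce the latter problem. To prove that limiting beliefs in the sense of Definition 3.1 are nearly cursed, it suffices to show that they have a small defect.

## A Proofs

Fix a belief $\lambda$ and put $\delta=\delta(\lambda)$. Two lemmas prepare the proof of Theorem 4.1.

**Lemma A.1.** *Let $a,b$ be disjoint events such that $D=a\cup b$ has positive probability, and let $j\ge1$. For $i\ne j$, let $E_i$ be an event that contains $D$ or is disjoint from it. Let $R(A)$ be the rectangle with side $A$ in position $j$ and sides $E_i$ elsewhere. Then*
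$$\big|P(b)\,\lambda(R(a))-P(a)\,\lambda(R(b))\big|\le\delta.\tag{5}$$
*The left side is zero if $\lambda$ is replaced by $[\pi,\nu]$, provided that $\pi$ is severed or $\nu$ is a multiple of $P$.*

*Proof.* The function $\mu(A)=\lambda(R(A))$ is nonnegative and additive. We first claim that
$$|\mu(A)-\mu(A')|\le\delta\quad\text{if }A,A'\subseteq D\text{ and }P(A)=P(A').\tag{6}$$
After removing their intersection, we may assume that $A$ and $A'$ are disjoint. Let $\mathcal G$ be the partition generated by $D$ and the $E_i$. The event $D$ is one of its cells.

Choose $W\subseteq\Omega\setminus D$ containing half the probability of every other cell. Choose $A''\subseteq D\setminus(A\cup A')$ containing half the probability of that set. Then $A\cup A''\cup W$ and $A'\cup A''\cup W$ both halve every cell of $\mathcal G$. With $y=\prod_{i\ne j}\mathbf 1_{E_i}(\omega_i)$, they define hedges $h,h'$ of norm at most one. As $\lambda(h-h')=2(\mu(A)-\mu(A'))$, (6) follows.

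Put $t=P(a)/P(D)$. Split $D$ into $m$ equally likely parts, and let $k=\lfloor mt\rfloor$. The average of $\mu$ over the unions of $k$ parts is $\frac km\mu(D)$. The event $a$ has a subset with the same probability as these unions. By (6) and monotonicity, $\mu(a)\ge\frac km\mu(D)-\delta$.

Letting $m\to\infty$ gives $\mu(a)\ge t\mu(D)-\delta$. In the same way, $\mu(b)\ge(1-t)\mu(D)-\delta$. Hence $|\mu(a)-t\mu(D)|\le\delta$, and multiplication by $P(D)\le1$ gives (5).

For the last statement, the block containing $j$ in (2) is evaluated by a multiple of $P$. So $[\pi,\nu](R(A))$ is proportional to $P(A)$ for $A\subseteq D$. ∎

For a finite partition $\mathcal C$ of $\Omega$, a *box* is a product $C=C_0\times\dots\times C_n$ of cells. Its *pattern* is the partition of $\{0,\dots,n\}$ in which $i$ and $i'$ share a block exactly when $C_i=C_{i'}$.

Put $K=(n+2)2^{n+1}$. From now on, $O(\delta)$ denotes a quantity whose absolute value is at most $\delta$ times a constant depending only on $n$. In particular, it is zero when $\delta=0$.

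**Lemma A.2.** *Let $\mathcal C$ have at most $K$ cells. Suppose that at least $n+2$ of them are large, meaning that they have probability at least $1/K$. Then there are signed measures $\eta_\pi$ on the algebra generated by $\mathcal C$, multiples of $P$ for linked $\pi$, such that*
$$\lambda(Z)=\sum_\pi[\pi,\eta_\pi](Z)+O(\delta)\quad\text{for every union }Z\text{ of boxes}.$$

*Proof.* List the patterns so that the number of blocks never increases. We treat them in this order, subtracting one term $[\pi,\eta_\pi]$ from $\lambda$ at each step. We show inductively that the remainder $\rho$ is $O(\delta)$ on all boxes whose pattern has been treated. By Lemma A.1, each remainder satisfies (5) whenever the events involved are unions of cells.

Let $\pi$ be the next pattern, and let $C$ be a box with this pattern. Call a block *movable* if it contains some $j\ge1$. Suppose a movable block $\beta\ni j$ occupies the cell $a$. Let $b$ be a large cell not used by $C$, and let $C'$ be the box obtained by moving $\beta$ to $b$.

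Apply (5) to $\rho$, with $E_i=a\cup b$ for $i\in\beta\setminus\{j\}$ and $E_i=C_i$ for $i\notin\beta$. The rectangle $R(a)$ consists of $C$ and of boxes in which $\beta$ is split between $a$ and $b$. The latter have more blocks than $\pi$, so they have been treated. Thus $\rho(R(a))=\rho(C)+O(\delta)$, and likewise $\rho(R(b))=\rho(C')+O(\delta)$. As $P(b)\ge1/K$,
$$\rho(C)=\frac{P(a)}{P(b)}\,\rho(C')+O(\delta).\tag{7}$$
This includes the case $P(a)=0$.

If $\pi$ is linked, all blocks are movable. We then fix one reference box $C^*$ of pattern $\pi$ that uses only large cells. If $\pi$ is severed, we fix a reference box $C^*$ of pattern $\pi$ for each value of $C_0$, with $C_0^*=C_0$ and all other cells large.

Every box of pattern $\pi$ reaches its reference box in at most $2(n+1)$ moves. Indeed, place the movable blocks on their target cells one at a time. If a target is occupied by another block, first move that block to an unused large cell. Such a cell exists because a box uses at most $n+1$ cells.

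Every ratio in (7) is at most $K$. Writing $C_\beta$ for the cell occupied by $\beta$, iteration gives
$$\rho(C)=\gamma\prod_{\beta\text{ movable}}P(C_\beta)+O(\delta),\qquad \gamma=\frac{\rho(C^*)}{\prod_{\beta\text{ movable}}P(C^*_\beta)}.$$
For linked $\pi$, $\gamma$ is a constant, and we set $\eta_\pi=\gamma P$. For severed $\pi$, it depends only on $C_0$, and we set $\eta_\pi(C_0)=\gamma$. In both cases, $\rho-[\pi,\eta_\pi]$ is $O(\delta)$ on boxes of pattern $\pi$.

By (2), $[\pi,\eta_\pi]$ vanishes on a box unless $\pi$ refines its pattern. The patterns treated earlier are therefore unaffected, which completes the induction. The lemma follows because there are at most $K^{n+1}$ boxes. ∎

*Proof of Theorem 4.1.* We first check that cursed beliefs vanish on hedges. By linearity, we may take $y$ in Definition 3.3 to be a product of indicators of cells of $\mathcal G$. In each term of (3), the block containing $j$ is integrated against $P$. It contributes a factor $2P(B\cap D)-P(D)$, where $D$ is a union of cells of $\mathcal G$. This factor is zero.

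We now prove part 2. Its case $\delta=0$ gives the other implication of part 1.

*Step 1: Global coefficients.* For each $m\ge n+2$, fix a partition $\mathcal D_m$ of $\Omega$ into $m$ equally likely events. Let $Z^m_\pi(E)$ be the set of points with $\omega_0\in E$ whose $\mathcal D_m$-box has pattern $\pi$. Counting boxes in (2) gives
$$[\sigma,\nu]\big(Z^m_\pi(E)\big)=k_m(\sigma,\pi)\,\nu(E),\tag{8}$$
where
$$k_m(\sigma,\pi)=\begin{cases}m^{1-|\sigma|}\prod_{i=1}^{|\pi|-1}(m-i)&\text{if }\sigma\text{ refines }\pi,\\0&\text{otherwise.}\end{cases}$$
The matrix $k_m$ is triangular with positive diagonal, and it converges to the identity as $m\to\infty$. Taking $\nu=P$ and $E=\Omega$ shows that its rows sum to one.

Define $\nu_\sigma(E)$, for all events $E$, as the solution of
$$\lambda\big(Z^{n+2}_\pi(E)\big)=\sum_\sigma k_{n+2}(\sigma,\pi)\,\nu_\sigma(E)\quad\text{for all }\pi.\tag{9}$$
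The $\nu_\sigma$ are bounded signed measures, and $\sum_\sigma\nu_\sigma(\Omega)=1$. Put $\tilde\nu_\pi=\nu_\pi$ for severed $\pi$, and $\tilde\nu_\pi=\nu_\pi(\Omega)P$ for linked $\pi$. Let
$$\Delta=\lambda-\sum_\pi[\pi,\tilde\nu_\pi].$$

*Step 2: $\Delta(R)=O(\delta)$ for every rectangle $R$.* Let $\mathcal C$ be generated by $\mathcal D_{n+2}$ and the sides of $R$. Each cell of $\mathcal D_{n+2}$ is cut into at most $2^{n+1}$ pieces, at least one of which is large. So Lemma A.2 applies.

Apply it to the sets $Z^{n+2}_\pi(E)$, where $E$ is a union of cells of $\mathcal C$. Comparing (8) with (9) and inverting $k_{n+2}$, we obtain $\nu_\pi(E)=\eta_\pi(E)+O(\delta)$. For linked $\pi$, we have $\eta_\pi(E)=\eta_\pi(\Omega)P(E)$. Hence $\tilde\nu_\pi(E)=\eta_\pi(E)+O(\delta)$ for all $\pi$. The claim now follows from (2) and Lemma A.2 with $Z=R$.

*Step 3: The coefficients are nearly nonnegative.* By Step 2, $\Delta$ is $O(\delta)$ on every product $\prod_i f_i(\omega_i)$ with measurable $f_i\colon\Omega\to\{-1,0,1\}$. Indeed, such a product is a signed sum of at most $2^{n+1}$ rectangles.

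Let $d_{ii'}$ indicate that $\omega_i$ and $\omega_{i'}$ lie in the same cell of $\mathcal D_m$. It is the average of $\xi(\omega_i)\xi(\omega_{i'})$ over all functions $\xi\colon\Omega\to\{-1,1\}$ that are constant on these cells.

The indicator of $Z^m_\pi(E)$ is $\mathbf 1_E(\omega_0)$ times a product, over $i<i'$, of factors $d_{ii'}$ or $1-d_{ii'}$. Expanding gives at most $2^{n(n+1)/2}$ signed terms. Using a separate $\xi$ for each pair, every term is an average of products of the kind just considered. Therefore $\Delta(Z^m_\pi(E))=O(\delta)$, uniformly in $m$ and $E$.

Since $\lambda$ is nonnegative, (8) yields
$$0\le\sum_\sigma k_m(\sigma,\pi)\,\tilde\nu_\sigma(E)+O(\delta).$$
Letting $m\to\infty$, we find $\tilde\nu_\pi(E)\ge-C\delta$ for all $E$, with $C$ depending only on $n$.

*Step 4: Normalization.* The positive part $\tilde\nu_\pi^+(E)=\sup_{A\subseteq E}\tilde\nu_\pi(A)$ is a nonnegative measure. It is a multiple of $P$ for linked $\pi$. By Step 3, it differs from $\tilde\nu_\pi$ by at most $C\delta$ on every event. The number $S=\sum_\pi\tilde\nu^+_\pi(\Omega)$ satisfies $S\ge1$ and $S=1+O(\delta)$. Hence
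$$\lambda'=\frac1S\sum_\pi[\pi,\tilde\nu^+_\pi]$$
is a cursed belief, and $\lambda(R)-\lambda'(R)=O(\delta)$ for all rectangles.

Finally, (8) shows that any representation (3) satisfies $\alpha_\pi Q_\pi(E)=\lim_m\lambda(Z^m_\pi(E))$. This proves uniqueness. ∎

*Proof of Corollary 4.2.* By Theorem 4.1, the axiom is equivalent to (4). On type bets, $\lambda_{\chi,Q}$ is integration against $(1-\chi)P+\chi Q$. This equals $P$ exactly when $\chi Q=\chi P$. ∎

The next lemma connects valuations with beliefs.

**Lemma A.3.** *Let a valuation $V$ satisfy the hedge axiom, and put $U_c=\{f\colon V(f)\ge c\}$. Every nonzero linear functional that is bounded below on $U_c$ is a positive multiple of a cursed belief.*

*Proof.* Let $\lambda$ be such a functional. If $f\ge0$, then $c+tf\in U_c$ for all $t\ge0$, so $\lambda(f)\ge0$. It follows that $|\lambda(f)|\le\|f\|\lambda(1)$ for every $f$, and thus $\lambda(1)>0$. If $h$ is a hedge, then $c+th\in U_c$ for all real $t$, so $\lambda(h)=0$. Apply Theorem 4.1 to $\lambda/\lambda(1)$. ∎

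*Proof of Theorem 5.1.* For part 1, suppose first that the representation holds. Every cursed belief takes the same value on $c+h$ as on $c$. Hence $V(c+h)=V(c)=c$.

Conversely, assume the axiom, and set $G(\lambda,t)=\sup\{V(g)\colon\lambda(g)\le t\}$. Clearly $G(\lambda,\lambda(f))\ge V(f)$. If $c>V(f)$, then $f$ lies outside the nonempty closed convex set $U_c$. The Hahn–Banach theorem and Lemma A.3 give $\lambda\in\Lambda$ with $\lambda(f)<\inf_{U_c}\lambda$. For this belief, $G(\lambda,\lambda(f))\le c$. Let $c$ decrease to $V(f)$.

For a maxmin valuation, $V(h)\ge-\varepsilon\|h\|$ holds for all hedges exactly when $\delta(\lambda)\le\varepsilon$ for all $\lambda\in M$. With $\varepsilon=0$, Theorem 4.1 gives part 2.

For part 3, replace each $\lambda\in M$ by a belief $\lambda'$ from Theorem 4.1. Let $M'$ be the weak\* closed convex hull of these beliefs. It is compact, and it lies in $\Lambda$ because its members vanish on hedges. A bet (1) is a linear combination of rectangles whose coefficients are the entries of $u$. So $|\lambda(f)-\lambda'(f)|\le C_n\varepsilon\|u\|_1$, and the bound passes to the infima. ∎

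*Proof of Corollary 5.2.* By (3), a cursed belief of degree $\chi$ gives the type bet $\mathbf 1_E$ a value of at least $(1-\chi)P(E)$. Theorem 5.1 then yields $V(\mathbf 1_E)\ge(1-\bar\chi)P(E)$. ∎

*Proof of Theorem 5.3.* Let $\mathcal F_0$ consist of those $F\in\mathcal F$ that are constant on some nondegenerate subinterval of $[0,1]$. We first show that $\mathcal F_0$ is dense in $\mathcal F$ in total variation.

Choose $\theta\in(0,1)$ with $F_l(\theta)<F_h(\theta)$. For $F\in\mathcal F$ and $\varepsilon\in(0,1)$, let
$$F_\varepsilon=(1-\varepsilon)F+\tfrac\varepsilon2(F_l+F_h).$$
This function belongs to $\mathcal F$ and lies strictly inside the band at $\theta$. On a sufficiently short interval $[a,b]$ around $\theta$,
$$F_l(b)<F_\varepsilon(a)\le F_\varepsilon(b)<F_h(a).$$
Replace $F_\varepsilon$ there by the continuous function with the same endpoint values that is constant on the left half and affine on the right half. The result belongs to $\mathcal F_0$. Its distance from $F$ is at most $\varepsilon+F_\varepsilon(b)-F_\varepsilon(a)$, which can be made arbitrarily small.

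Now fix a bet $f$ and $F\in\mathcal F_0$, and put $c=V(f)$. The set
$$N=\Big\{g\in\mathcal L\colon g\le y\text{ for some type bet }y\text{ with }\int y\,dF<c\Big\}$$
is nonempty, open, and convex. It is disjoint from $U_c$, since $V(g)\le V(y)\le\int y\,dF<c$. Separation and Lemma A.3 give a cursed belief $\lambda=\lambda_{\chi,Q}$ with $\sup_N\lambda\le\inf_{U_c}\lambda$. Both sides equal $c$, because $N$ contains all constants below $c$ and $U_c$ contains $c$.

Thus $\int y\,dF<c$ implies $\lambda(y)\le c$ for type bets $y$. Adding constants gives $\lambda(y)\le\int y\,dF$, and replacing $y$ by $-y$ gives equality. So $(1-\chi)P+\chi Q$ is the measure induced by $F$. That measure vanishes on an interval of positive $P$-probability. Therefore $\chi=1$, and
$$\int\bar f\,dF=\lambda(f)\ge c=V(f).$$
Taking the infimum over $\mathcal F_0$ and using density proves part 1.

If $V$ is maxmin, adding constants turns $\inf_{U_c}\lambda=c$ into $\lambda\ge V$ on all of $\mathcal L$. As $M$ is convex and weak\* closed, separation implies $\lambda\in M$. So $M$ contains a belief of degree one. If all degrees are equal, they are all one. Then $V(f)=V(\bar f)=V^{\mathcal F}(\bar f)=V^{\mathcal F}(f)$. ∎

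*Proof of Theorem 5.5.* Put $Y_k=(1-v_k)/2$ and $\kappa=(1-\varphi)/2>0$. Then $0\le Y_k\le1$ and $Y_1+Y_2=1$. Consider an equilibrium in which player $k$ offers on $B_k$, and suppose $\tau=P(B_1\cap B_2)>0$.

*Step 1: One type.* Call a type $\theta$ of player $k$ *active* if it offers and $q=P_\theta(B_{-k})>0$. For such a type, let $z$ be the expectation of $Y_k$ under $P_\theta$, conditional on $B_{-k}$.

Choose a belief $\lambda_{\chi',Q}$ of this type that minimizes the value of refusing. Under this belief, offering is worth at least its maxmin value, and hence at least the value of refusing. Dividing the resulting inequality by $q$ gives
$$(1-\chi')z+\chi'\int Y_k\,dQ\le\kappa.\tag{10}$$
By the bound on $Q$ and Jensen's inequality,
$$\int Y_k\,dQ\ge\int_0^1\ell\big(P_\theta(Y_k>s)\big)\,ds\ge\ell\Big(\int Y_k\,dP_\theta\Big)\ge\ell(qz).$$
Since $\ell(qz)\le z$ and $\chi'\le\chi$, we obtain
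$$(1-\chi)z+\chi\,\ell(qz)\le\kappa.\tag{11}$$

It follows that $z$ lies in the interval $J=\{z\in[0,1]\colon(1-\chi)z<\kappa\}$. For $z=0$, this holds because $\kappa>0$. For $z>0$, it holds because $\ell(qz)>0$. On $J$, define
$$H(z)=\ell^{-1}\Big(\min\Big\{1,\frac{\kappa-(1-\chi)z}{\chi}\Big\}\Big).$$
This function is positive, concave, and nonincreasing. So $z/H(z)$ is convex, being a product of two nonnegative, nondecreasing, convex functions. By (11), $1/q\ge z/H(z)$.

*Step 2: Averaging.* Give each active type of either player the weight $p=P(\theta)q/(2\tau)$. These weights sum to one. As $Y_1+Y_2=1$,
$$\sum pz=\frac12,\qquad\sum\frac pq\le\frac{P(B_1)+P(B_2)}{2\tau}\le\frac{1+\tau}{2\tau}.$$
The first identity implies $\frac12\in J$, which means $\varphi<\chi$. This proves part 1.

By Jensen's inequality,
$$\frac{1+\tau}{2\tau}\ge\frac1{2H(1/2)},\qquad H(\tfrac12)=\ell^{-1}\Big(\frac{\chi-\varphi}{2\chi}\Big).$$
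Together with $\tau\le1$, this gives $\tau\le r/(1-r)$.

*Step 3: Attainment.* Let $\tau=r/(1-r)$. Split $\Omega$ into events $T_1,T_2$ of probability $\tau/2$ each and $S_1,S_2$ of probability $(1-\tau)/2$ each. If $\tau=1$, take $S_1$ and $S_2$ to be empty. Let $v_k=1$ on $T_k\cup S_k$ and $v_k=-1$ elsewhere, and let $e_k=-v_k$.

Player $k$ learns whether $B_k=T_1\cup T_2\cup S_k$ occurs and offers exactly then. Each type holds all beliefs $\lambda_{\chi,Q}$ with $Q\ge\ell\circ P_\theta$.

For an offering type, $q=2\tau/(1+\tau)=2r$, and $v_k$ has mean zero conditional on trade. The losing event $T_{-k}$ has conditional probability $r$. Its smallest admissible $Q$-probability is $\ell(r)$. This value is attained by rescaling $P_\theta$ on that event and on its complement. The rescaled measure is admissible, because the piecewise linear interpolation of $\ell$ at $0,r,1$ lies above $\ell$.

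The prior $Q$ enters the value of refusing through $-\chi\int v_k\,dQ$, and the value of offering through $-\chi(1-q)\int v_k\,dQ$. The measure just described minimizes both. The advantage of offering is therefore
$$q\big[\chi\big(1-2\ell(r)\big)-\varphi\big]\ge0.$$
A refusing type is certain, under every admissible belief, that $v_k=-1$ and that the opponent offers. Refusing is optimal for this type. So the profile is an equilibrium, which proves part 2.

*Step 4: A safe status quo.* If the endowment is constant, offering is optimal only if the gain from it is nonnegative under every belief. In Step 1, we may then use a belief with $Q=P_\theta$. Steps 1 and 2 go through with $\ell$ replaced by the identity, and give $\tau\le(\chi-\varphi)/(\chi+\varphi)$.

The game of Step 3 for the identity attains this bound. Its players are $(\chi,\ell)$-bounded because $\ell(t)\le t$. Each type has a single belief, so the endowments can be replaced by zero without changing any choice. ∎
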